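\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath, amssymb, mathtools}
\usepackage{algorithm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Fx}{F_\mathrm{x}}
\newcommand{\Fy}{F_\mathrm{y}}

\title{\LARGE \bf
A short proof of exponential stability for input/output MPC\\
under small proportional model errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study model predictive control (MPC) without terminal conditions when the
predictions come from an inexact input/output model. Bold, Schimperna,
Worthmann, and K\"ohler showed that such a controller exponentially stabilizes
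a Lipschitz, cost-controllable plant on a set invariant for plant and model,
if the horizon exceeds an explicit threshold and the proportional model error
is small enough. We give a short, self-contained proof with the same
threshold. It consists of one estimate on the prediction error and one
induction on the Bellman equation, and it does not need Lipschitz continuity
of the model.
\end{abstract}

\section{Introduction}

Model predictive control (MPC) computes each input by optimizing a predicted
trajectory. If no terminal conditions are imposed, stability follows from a
growth bound on the optimal cost and a long enough horizon~\cite{GR08}. For
input/output models, the natural stage cost is only semi-definite in the
state. A Lyapunov function is then obtained by adding a storage function to
the value function~\cite{GMTT05}, and tight horizon estimates were derived for
it by linear programming in~\cite{KZG23}.

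A model learned from data differs from the plant. For positive-definite stage
costs, stability persists if the error is at most a small multiple of the size
of state and input~\cite{SWSBM25,LSD26}, and the admissible multiple can be
chosen uniformly over all long horizons~\cite{MWPNG26}. Bold, Schimperna,
Worthmann, and K\"ohler~\cite[Thm.~2]{BSWK26} proved exponential stability in
the input/output case, for a fixed horizon. These works build a Lyapunov
function for the \emph{model} and then estimate how it changes between the
predicted and the actual successor state. In~\cite{BSWK26}, this takes three
steps. A first perturbation analysis transfers the growth bound from the plant
to the model. The solution of the linear program in~\cite[Thm.~3]{KZG23} is
then invoked for the model. A second perturbation analysis transfers the
resulting Lyapunov inequality back to the plant.

We prove~\cite[Thm.~2]{BSWK26} using the value function of the \emph{plant}.
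The model enters only once: by the triangle inequality, an input sequence that
is optimal for the model is nearly optimal for the plant. Both transfers thus
become unnecessary, as do continuity of any value function and the Lipschitz
assumption on the model. We also replace the linear program by an induction of
a few lines that gives the same horizon threshold. No external result is used.
As in~\cite{BSWK26}, we work on a set that is invariant for both plant and
model, and the admissible error depends on the horizon.

The ingredients have precedents. The storage function is taken
from~\cite[Rem.~3]{KZG23} and~\cite[Prop.~1]{BSWK26}. The induction adapts the
relaxed dynamic programming argument of Lincoln and Rantzer~\cite{LR06} and
Gr\"une and Rantzer~\cite{GR08} to include a storage function; see~\cite{GPBND21}
for related estimates under detectability. Deducing near-optimality from
closeness of costs is a standard device, known from the simulation
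lemma~\cite{KS02} and used with an additive error to warm-start MPC
in~\cite{BDGV26}. Value functions of plant and model are also compared
in~\cite{LSD26,MWPNG26}, in order to bound performance. Our contribution is to
combine a relative near-optimality bound and the induction so that stability
follows from a single chain of inequalities.

Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:stability}
contains the proof and checks that it covers the theorem of~\cite{BSWK26}.
Section~\ref{sec:conclusions} concludes.

\medskip
\noindent\textbf{Notation}: We use the Euclidean norm $\|\cdot\|$ and set
$[a:b]\coloneqq\{a,\dots,b\}$. A symmetric positive-definite matrix $M$ has
extreme eigenvalues $\underline\lambda(M)\le\overline\lambda(M)$ and defines
the norm $\|z\|_M\coloneqq(z^\top Mz)^{1/2}$. A list of vectors in parentheses
stands for the stacked column vector.

\section{Problem formulation and MPC algorithm}\label{sec:problem}

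The setting is that of~\cite{BSWK26}, and the conditions of this section are
in force throughout. The plant has output $y(k)\in\R^p$, input
$u(k)\in\U\subset\R^m$, lag $\nu\in\N$, and dynamics
\begin{equation}\label{eq:plant}
  y(k+1)=\Fy(x(k),u(k)),
\end{equation}
where the state $x(k)\in\R^n$ stacks $y(k),\dots,y(k-\nu+1)$ and
$u(k-1),\dots,u(k-\nu+1)$. We write $x(k+1)=\Fx(x(k),u(k))$. Thus $\Fx$ puts
the new output and the new input in front of the two lists and discards the
oldest entry of each. For $\nu=1$ no input is stored. We assume $0\in\U$ and
$\Fy(0,0)=0$.

The controller knows only a model $\Fy^\eps$, indexed by an accuracy parameter
$\eps\in(0,\bar\eps]$, from which $\Fx^\eps$ is built in the same way. Both
$\Fx$ and $\Fx^\eps$ map $\Omega\times\U$ into $\Omega$, for a given set
$\Omega\subseteq\R^n$ containing the origin. For each $u\in\U$, the plant map
$\Fy(\cdot,u)$ is Lipschitz on $\Omega$ with a constant $L_{\Fy}$ independent
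of $u$. Hence $\Fx(\cdot,u)$ has the Lipschitz constant
$L\coloneqq(1+L_{\Fy}^2)^{1/2}\ge1$.

Let $\ell(y,u)\coloneqq\|y\|_Q^2+\|u\|_R^2$ with $Q,R$ symmetric and positive
definite. Given $x\in\Omega$ and $\bu=(u(0),\dots,u(N-1))\in\U^N$, let
$x_\bu(k)$ and $y_\bu(k)$ be the state and output of the plant started at
$x_\bu(0)=x$, and set
\begin{align*}
  J_N(x,\bu)&\coloneqq\sum\nolimits_{k=0}^{N-1}\ell(y_\bu(k+1),u(k)),\\
  V_N(x)&\coloneqq\inf\nolimits_{\bu\in\U^N}J_N(x,\bu),\qquad V_0\coloneqq0.
\end{align*}
The corresponding objects for the model are $x^\eps_\bu$, $y^\eps_\bu$,
$J^\eps_N$, and $V^\eps_N$. Once $x$ and $u$ are given, $x^+\coloneqq\Fx(x,u)$
and $y^+\coloneqq\Fy(x,u)$ always refer to the plant. Splitting off the first
input gives the Bellman equation
\begin{equation}\label{eq:bellman}
  V_{k+1}(x)=\inf\nolimits_{u\in\U}\big\{\ell(y^+,u)+V_k(x^+)\big\}.
\end{equation}

The controller is Algorithm~\ref{alg:MPC}. As in~\cite{BSWK26}, it presupposes
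that a minimizer exists. Any minimizer may be used.

\begin{algorithm}[htb]
\caption{MPC with the model $\Fy^\eps$ and horizon $N\in\N$}\label{alg:MPC}
\raggedright\smallskip
At each time $k=0,1,2,\dots$\\[1mm]
\textit{(1)} Form $x(k)$ from the recorded outputs and inputs.\\[1mm]
\textit{(2)} Find a minimizer $\bu^\star$ of $J_N^\eps(x(k),\cdot)$ over
$\U^N$.\\[1mm]
\textit{(3)} Apply $u(k)=u^\star(0)$ to the plant~\eqref{eq:plant}.
\smallskip
\end{algorithm}

\section{Stability analysis}\label{sec:stability}

Fix the horizon $N$. Of the two properties of the model
in~\cite[Asm.~1]{BSWK26}, we need only the first.

\begin{assumption}[Proportional error]\label{asm:error}
There are constants $c_x^\eps,c_u^\eps\ge0$ with
$c^\eps\coloneqq c_x^\eps+c_u^\eps\to0$ as $\eps\searrow0$ such that, on
$\Omega\times\U$,
\begin{equation}\label{eq:error}
  \|\Fy(x,u)-\Fy^\eps(x,u)\|\le c_x^\eps\|x\|+c_u^\eps\|u\|.
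\end{equation}
\end{assumption}

The same bound holds for $\Fx-\Fx^\eps$, because these maps differ only in the
new output. Set $\eta\coloneqq1-1/\nu$ and define the storage function
\[
  W(x)\coloneqq\|x\|_P^2,\quad
  P\coloneqq\mathrm{diag}\big(\tfrac{\nu}{\nu}Q,\dots,\tfrac1\nu Q,
  \tfrac{\nu}{\nu}R,\dots,\tfrac2\nu R\big),
\]
with $P=Q$ if $\nu=1$. We reprove its known dissipation
property~\cite{KZG23,BSWK26}.

\begin{proposition}[Cost detectability]\label{prop:detect}
For all $x\in\Omega$ and $u\in\U$,
\begin{equation}\label{eq:detect}
  W(x^+)\le\eta W(x)+\ell(y^+,u).
\end{equation}
\end{proposition}
\begin{proof}
The new entries of $x^+$ contribute at most $\ell(y^+,u)$. An entry of $x$
with scalar weight $w\le1$ is either discarded or receives the weight
$w-1/\nu\le\eta w$.
\end{proof}

\begin{assumption}[Cost controllability]\label{asm:growth}
There is $\gamma>0$ such that $V_N\le\gamma W$ on $\Omega$.
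\end{assumption}

The bound $V_N(x)\le B_N\|x\|^2$ of~\cite[Asm.~2]{BSWK26} implies this for
every positive $\gamma\ge B_N/\underline\lambda(P)$. For $k\in[1:N]$, let
\[
  Y_k\coloneqq V_k+W,\quad
  \rho\coloneqq\frac{\gamma+\eta}{\gamma+1},\quad
  \theta_k\coloneqq\frac{\gamma}{\gamma+1}\,\rho^{k-1},
\]
and note that $\rho,\theta_k\in(0,1)$. Since $\ell\ge0$,
Assumption~\ref{asm:growth} gives $V_k\le V_N\le\gamma W$. The inequality
$V_k\le\gamma W$ rearranges to
\begin{equation}\label{eq:rho}
  V_k+\eta W\le\rho\,Y_k,\qquad k\in[1:N].
\end{equation}

Our Lyapunov function is $Y_N$, which does not depend on the model. The next
proposition is the only place where the model is analyzed. Let
$M\coloneqq\mathrm{diag}(P,Q,\dots,Q,R,\dots,R)$, with $N$ copies each of $Q$
and $R$, and set
\[
  \delta\coloneqq c^\eps N^{3/2}L^{N-1}
  \sqrt{\overline\lambda(Q)/\underline\lambda(M)},\quad
  \sigma\coloneqq\frac{(1+\delta)^2}{(1-\delta)^2}-1 ,
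\]
where $\sigma$ is defined for $\delta<1$. Both tend to zero as
$\eps\searrow0$.

\begin{proposition}[Near-optimality]\label{prop:near}
Let Assumption~\ref{asm:error} hold and let $\delta<1$. For every
$x\in\Omega$, each minimizer $\bu^\star$ of $J_N^\eps(x,\cdot)$ satisfies
\begin{equation}\label{eq:near}
  J_N(x,\bu^\star)\le V_N(x)+\sigma Y_N(x).
\end{equation}
\end{proposition}
\begin{proof}
For any $\bu\in\U^N$, stack the whole trajectories:
\begin{align*}
  z&\coloneqq(x,y_\bu(1),\dots,y_\bu(N),\bu),\\
  z^\eps&\coloneqq(x,y^\eps_\bu(1),\dots,y^\eps_\bu(N),\bu).
\end{align*}
Then $\|z\|_M^2=W(x)+J_N(x,\bu)$ and $\|z^\eps\|_M^2=W(x)+J^\eps_N(x,\bu)$.
For $k<N$, the vectors $x^\eps_\bu(k)\in\Omega$ and $u(k)$ are subvectors of
$z^\eps$ up to ordering, so each has norm at most $\|z^\eps\|$. Put
$e(k)\coloneqq\|x_\bu(k)-x^\eps_\bu(k)\|$. Adding and subtracting
$\Fx(x^\eps_\bu(k),u(k))$ and using~\eqref{eq:error}, we get
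\[
  e(k+1)\le L\,e(k)+c^\eps\|z^\eps\|,\qquad e(0)=0.
\]
Hence $e(k)\le NL^{N-1}c^\eps\|z^\eps\|$ for $k\le N$. As $z$ and $z^\eps$
differ only in the predicted outputs,
\[
  \|z-z^\eps\|_M^2\le\overline\lambda(Q)\sum\nolimits_{k=1}^Ne(k)^2
  \le\delta^2\|z^\eps\|_M^2 .
\]
By the triangle inequality, we have on $\Omega\times\U^N$
\begin{equation}\label{eq:compare}
\begin{aligned}
  (1-\delta)^2(W+J^\eps_N)&\le W+J_N\\
  &\le(1+\delta)^2(W+J^\eps_N).
\end{aligned}
\end{equation}
Apply the upper bound at $\bu^\star$, then
$J_N^\eps(x,\bu^\star)\le J_N^\eps(x,\bu)$, and then the lower bound at $\bu$.
This gives
\[
  W(x)+J_N(x,\bu^\star)\le(1+\sigma)\big(W(x)+J_N(x,\bu)\big).
\]
Taking the infimum over $\bu$ yields~\eqref{eq:near}.
\end{proof}

Next, we bound the cost of lengthening the horizon by one step. This concerns
only the plant, and it takes the place of the linear program of~\cite{KZG23}.

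\begin{proposition}[Horizon increment]\label{prop:step}
Under Assumption~\ref{asm:growth}, we have on $\Omega$
\begin{equation}\label{eq:step}
  V_k-V_{k-1}\le\theta_kY_k,\qquad k\in[1:N].
\end{equation}
\end{proposition}
\begin{proof}
For $k=1$, this is $V_1\le\gamma W$ rearranged. Suppose that~\eqref{eq:step}
holds for some $k<N$, and let $x\in\Omega$ and $u\in\U$. Evaluate
\eqref{eq:step} at $x^+$ and use~\eqref{eq:detect}. With $\ell=\ell(y^+,u)$,
\[
  (1-\theta_k)V_k(x^+)\le V_{k-1}(x^+)+\theta_k\ell+\theta_k\eta W(x).
\]
Add $(1-\theta_k)\ell$ to both sides and take the infimum over $u$.
By~\eqref{eq:bellman},
\[
  (1-\theta_k)V_{k+1}(x)\le V_k(x)+\theta_k\eta W(x).
\]
Together with~\eqref{eq:rho}, this gives
$V_{k+1}-V_k\le\theta_k(V_{k+1}+\eta W)\le\theta_k\rho\,Y_{k+1}
=\theta_{k+1}Y_{k+1}$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:problem}, let Assumptions~\ref{asm:error}
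and~\ref{asm:growth} hold, and let
\begin{equation}\label{eq:horizon}
  N>1+\frac{\log\gamma-\log(1/\nu)}{\log(1+\gamma)-\log(\gamma+\eta)}.
\end{equation}
Then there is $\eps_0\in(0,\bar\eps]$ such that, for every
$\eps\in(0,\eps_0)$, Algorithm~\ref{alg:MPC} renders the origin exponentially
stable on $\Omega$. More precisely,
$q\coloneqq(\rho+\sigma)/(1-\theta_N)$ lies in $(0,1)$, and for all
$x(0)\in\Omega$ and $k\ge0$ the closed loop satisfies
\begin{equation}\label{eq:decay}
  \|x(k)\|_P^2\le(1+\gamma)\,q^k\,\|x(0)\|_P^2 .
\end{equation}
\end{theorem}
\begin{proof}
Condition~\eqref{eq:horizon} says $\gamma\rho^{N-1}<1/\nu$. Dividing by
$1+\gamma$ turns this into $\theta_N<1-\rho$. We can therefore choose $\eps_0$
such that $\delta<1$ and $\sigma<1-\rho-\theta_N$ for all $\eps<\eps_0$, and
then $q\in(0,1)$.

Let $x\in\Omega$, let $\bu^\star$ minimize $J^\eps_N(x,\cdot)$, and let
$u=u^\star(0)$. We use in turn \eqref{eq:step}, \eqref{eq:detect}, the
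definition of $V_{N-1}(x^+)$ with the tail of $\bu^\star$ as a candidate,
\eqref{eq:near}, and~\eqref{eq:rho}:
\begin{align}
  (1-\theta_N)Y_N(x^+)
  &\le V_{N-1}(x^+)+W(x^+)\nonumber\\
  &\le V_{N-1}(x^+)+\ell(y^+,u)+\eta W(x)\nonumber\\
  &\le J_N(x,\bu^\star)+\eta W(x)\nonumber\\
  &\le V_N(x)+\eta W(x)+\sigma Y_N(x)\label{eq:chain}\\
  &\le(\rho+\sigma)Y_N(x).\nonumber
\end{align}
Thus $Y_N(x^+)\le qY_N(x)$. Since $\Omega$ is invariant and
$W\le Y_N\le(1+\gamma)W$, iteration gives~\eqref{eq:decay}.
\end{proof}

Theorem~\ref{thm:main} contains~\cite[Thm.~2]{BSWK26}. That theorem assumes
Assumption~\ref{asm:error} and $V_k(x)\le B_k\|x\|^2$, and it
imposes~\eqref{eq:horizon} with
$\bar\gamma^\eps=\max_kB_k^\eps/\underline\lambda(P)$ in place of $\gamma$.
The maximum runs over a range of horizons that includes $N$, and $B_k^\eps$ is
defined in~\cite[Eq.~(18)]{BSWK26} as $B_k$ plus nonnegative terms. Therefore
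\[
  V_N(x)\le B_N\|x\|^2\le B_N^\eps\|x\|^2\le\bar\gamma^\eps W(x).
\]
If the horizon condition of~\cite{BSWK26} holds for even one value of $\eps$,
then Assumption~\ref{asm:growth} and~\eqref{eq:horizon} hold with $\gamma$
equal to that $\bar\gamma^\eps$.

The two remarks below are not needed for the theorem. The first recovers the
decrease estimate that is obtained within the proof in~\cite{BSWK26}.

\begin{remark}[Suboptimality index]
Let $\eps<\eps_0$. Line~\eqref{eq:chain} equals $(1+\sigma)Y_N(x)-W(x)/\nu$.
With $Y_N\le(1+\gamma)W$, this yields
\begin{gather*}
  Y_N(x^+)-Y_N(x)\le-\frac{\alpha}{\nu}W(x),\\
  \alpha\coloneqq\frac{1-\nu(1+\gamma)(\theta_N+\sigma)}{1-\theta_N}.
\end{gather*}
The function $Y_N^\eps\coloneqq V_N^\eps+W$ used in~\cite{BSWK26} satisfies
$|Y_N^\eps-Y_N|\le\sigma Y_N$ by~\eqref{eq:compare}. It therefore obeys the
same inequality with the index $\alpha-2\sigma\nu(1+\gamma)$, which has the
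same limit as $\eps\searrow0$. If $V_k\le\gamma_kW$ with
$0<\gamma_k\le\gamma_N=\gamma$, the proof of Proposition~\ref{prop:step} also
works with $\theta_1=\gamma_1/(\gamma_1+1)$ and
$\theta_k=\theta_{k-1}(\gamma_k+\eta)/(\gamma_k+1)$. The common limit is then
exactly the index $\hat\alpha_N$ of~\cite[Thm.~3]{KZG23}.
\end{remark}

\begin{remark}[Growth bound on the model]
Assumption~\ref{asm:growth} can be checked on the models. If
$V_N^\eps\le\gamma W$ along a sequence $\eps\searrow0$,
then~\eqref{eq:compare} gives $Y_N\le(1+\delta)^2(1+\gamma)W$, and so
$V_N\le\gamma W$ in the limit. Here one fixed $\gamma$ has to
satisfy~\eqref{eq:horizon}; model constants that approach the threshold as
$\eps\searrow0$ do not suffice. For example, take $\nu=N=1$, $Q=R=1$,
$\Omega=[-1,1]$, $\U=[-2,2]$,
\[
  \Fy(y,u)=\min\{|y|,\max\{0,2|y|-|u|\}\},
\]
and $\Fy^\eps=(1-\eps)\Fy$ with $\eps<1$. The minimizer is $u^\star=0$, so
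$V_1^\eps=(1-\eps)^2W$, and each constant $(1-\eps)^2$
satisfies~\eqref{eq:horizon}. Yet the closed loop is $y^+=|y|$. The constants
of~\cite{BSWK26} exclude this case, since they satisfy
$B_1^\eps\ge B_1\ge1$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

For a Lipschitz plant and a small proportional model error on a common
invariant set, MPC with the model is nearly optimal MPC for the plant. Under
cost controllability, this observation and a short induction prove the
stability theorem of~\cite{BSWK26} with the same horizon threshold and without
a Lipschitz condition on the model. Our admissible error shrinks as the
horizon grows. We have not addressed whether the argument can be made uniform
in the horizon, as the analysis in~\cite{MWPNG26} is for positive-definite
stage costs.

\end{document}
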